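# Exact Wasserstein Distributionally Robust Regret Minimization for Two-Stage Linear Programs With Objective or Right-Hand Side Uncertainty

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study the minimization of the worst-case *ex-ante* regret over a Wasserstein ball centered at $N$ samples. The cost is a bounded two-stage linear program with $n$ first-stage variables and uncertainty in either the objective or the right-hand side. Cho and Yang solved a surrogate of this problem, with an iteration bound exponential in $N$. We remove the approximation error. For order one and a polyhedral norm, (i) the exact problem is a second-order cone program with $O(N^{2n+2})$ constraints, and (ii) a conic cutting method solves it in $O(N^{2n+2})$ iterations, whatever the tolerance. The constants depend on the linear program but not on the samples or the radius. A finite second-order cone reformulation also exists for every rational order and every second-order cone representable norm. Conversely, the regret need not be polyhedral, and it need not be second-order cone representable when both kinds of uncertainty are present. Under the exponential time hypothesis, evaluating it requires an exponent linear in $n$.**

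***Index Terms*— Distributional robustness, regret, conic optimization.**

## I. Introduction

A decision computed from samples is eventually used under a distribution that the samples identify only approximately. Distributionally robust optimization accounts for this by considering all distributions near the empirical one, often in the Wasserstein metric [1], [2]. Following the regret principle of Savage [3], one can judge a decision by its *ex-ante* regret: the amount by which its expected cost exceeds that of the best decision for the same distribution.

Cho and Yang [4] formulated the minimization of this regret over a Wasserstein ball. Its dual form has four alternating optimization layers, because the multiplier of the transport constraint depends on the benchmark decision. They obtained a surrogate by using one multiplier for all benchmarks, and they bounded its error by the optimal worst-case expected *ex-post* regret. For two-stage linear programs (LPs) with objective or right-hand side uncertainty, they solved the surrogate by cutting planes, with an iteration bound exponential in the sample size.

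The closest subsequent work is that of Fiechtner and Blanchet [5]. For max-affine costs, they prove that evaluating the regret is NP-hard, build exact algorithms on a finite *nonconvex* formulation, and give a convex *relaxation* whose gap is of the order of the radius. They also solve the univariate newsvendor problem in polynomial time. An exact convex reformulation is known for least-squares regression [6], and an exact mixed-integer evaluation is known for finite decision sets and supports [7]. *Ex-post* regret for linear and two-stage linear costs is treated in [8] and [9].

We are not aware of an exact finite convex reformulation for the two-stage class of [4]. For that class, with bounded cost, $N$ samples and $n$ first-stage variables, we prove the following:

- For order one and a polyhedral norm, the exact problem is an explicit second-order cone (SOC) program with $O(N^{2n+2})$ constraints. It is an LP under objective uncertainty. SOC representability, without this size bound, extends to rational orders and SOC representable norms.
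- For order one and a polyhedral norm, a cutting method solves the exact problem in $O(N^{2n+2})$ iterations. Its subproblem is one mixed-integer LP (MILP). This MILP is exact under objective uncertainty and reaches any positive tolerance under right-hand side uncertainty.
- Linear constraints alone cannot describe the regret in general. SOC constraints can fail when both kinds of uncertainty occur together. Under the exponential time hypothesis (ETH), the regret cannot be evaluated with an exponent $o(n)$.

The main step is to eliminate the multiplier and then move the benchmark to an edge of a polytope. What remains is the non-negativity of a univariate quadratic. Eliminating adjustable variables is an idea from robust optimization [10], and low-dimensional faces are used to obtain SOC hulls of bilinear sets in [11]. We also rely on representability theorems of Scheiderer [12] and Averkov [13].

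Section II derives the reformulation, and Section III establishes its limits. Section IV gives the algorithm. Section V works out two examples, in one of which the surrogate's decision is worse than the optimum by an arbitrarily large factor.

*Notation:* We write $\xi_{1:N}=(\xi_1,\dots,\xi_N)$, $t_+=\max\{t,0\}$, and $\mathbf 1$ for a vector of ones. A set is *SOC representable* if it is a projection of a set defined by finitely many linear and SOC constraints. The *fixed data* are the decision set, the uncertainty set, the second-stage LP and the norm. Constants in $O(\cdot)$ depend only on the fixed data and may be exponential in their size. Constants in exponents are absolute.

## II. Proposed Reformulation

Let $\hat\xi_1,\dots,\hat\xi_N\in\Xi\subseteq\mathbb R^m$ be the samples. Let $\mathcal P$ be the set of distributions on $\Xi$ within $p$-Wasserstein distance $\varepsilon$ of their empirical distribution, for a norm $\|\cdot\|$ and $p\in[1,\infty)$. We take $\varepsilon>0$, since $\varepsilon=0$ gives sample average approximation. The exact model is

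$$R^\star:=\inf_{x\in\mathcal X}R(x),\qquad R(x):=\sup_{\mathbb P\in\mathcal P}\Big\{\mathbb E_{\mathbb P}f(x,\xi)-\inf_{y\in\mathcal X}\mathbb E_{\mathbb P}f(y,\xi)\Big\},\tag{1}$$

where

$$f(x,\xi):=\min_{z\ge0}\big\{(A\xi+a)^\top z: Bz\ge Cx+E\xi+b\big\}.\tag{2}$$

Assumption 1 below is in force throughout. The three assumptions together include the setting of [4, Sec. IV-B].

*Assumption 1:* $\mathcal X\subset\mathbb R^n$ is a non-empty compact polytope, $\Xi$ is a closed polyhedron, and $f$ is finite and bounded on $\mathcal X\times\Xi$.

*Assumption 2:* Either $A=0$ or $E=0$.

*Assumption 3:* $p=1$, and the unit ball of $\|\cdot\|$ is a polytope.

Put $\Gamma:=\sup f-\inf f$, $g(x,y,\xi):=f(x,\xi)-f(y,\xi)$, and $\Phi(x,y):=\sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\,g(x,y,\xi)$. Then $R(x)=\sup_{y\in\mathcal X}\Phi(x,y)$. We aim to describe $\operatorname{epi}R:=\{(x,\eta):x\in\mathcal X,\ \eta\ge R(x)\}$.

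We begin with Wasserstein duality and the fact that mixtures of two perturbed empirical distributions suffice. Both are known [1], [2], but we include a proof because it motivates our cuts.

*Lemma 1:* Fix $x,y\in\mathcal X$. For $\xi_{1:N}\in\Xi^N$, let $G=\frac1N\sum_i g(x,y,\xi_i)$ and $T=\frac1N\sum_i\|\xi_i-\hat\xi_i\|^p-\varepsilon^p$. Define $G',T'$ likewise from $\xi'_{1:N}\in\Xi^N$. Then

$$\Phi(x,y)=\min_{\lambda\ge0}\ \sup_{\xi_{1:N}}\ (G-\lambda T),\tag{3}$$

$$\Phi(x,y)=\sup_{\xi_{1:N},\,\xi'_{1:N},\,\theta\in[0,1]}\big\{(1-\theta)G+\theta G':(1-\theta)T+\theta T'\le0\big\}.\tag{4}$$

*Proof:* Let $\eta$ be the supremum in (4). Each feasible mixture belongs to $\mathcal P$, so $\eta\le\Phi$. Integration against an optimal coupling gives $\Phi\le\sup(G-\lambda T)$ for every $\lambda\ge0$. It remains to find $\lambda\ge0$ with $G-\lambda T\le\eta$ on $\Xi^N$.

If $T\le0$, then $G\le\eta$. If $T<0<T'$, the choice $\theta=-T/(T'-T)$ yields $(G'-\eta)/T'\le(\eta-G)/(-T)$. The samples themselves have $T<0$. Hence $\lambda:=\inf_{T<0}(\eta-G)/(-T)$ is finite and non-negative, and it has the required property. ■

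We now impose Assumptions 2 and 3 until the end of the proof of Theorem 1. Let $P_i(y)$ be the polyhedron of vectors $v=(\xi,s,z,\nu)$ such that

$$\xi\in\Xi,\quad s\ge\|\xi-\hat\xi_i\|,\quad z\ge0,\quad Bz\ge Cy+E\xi+b,\quad \nu\ge0,\quad B^\top\nu\le A\xi+a.$$

It has the form $\{v:Mv\le h(y,\hat\xi_i)\}$. Here $M$ has full column rank, $h$ is affine, and both depend only on the fixed data. Define

$$\gamma(x,v):=\nu^\top(Cx+E\xi+b)-(A\xi+a)^\top z .$$

By LP duality, maximizing $\gamma$ over $(z,\nu)$ gives $g(x,y,\xi)$.

A *basis* $\beta$ is a set of rows for which $M_\beta$ is square and invertible. Let $v_{i\beta}(y):=M_\beta^{-1}h_\beta(y,\hat\xi_i)$, with $s$-component $s_{i\beta}(y)$. We call $\beta$ *feasible for* $(i,y)$ if $v_{i\beta}(y)\in P_i(y)$.

*Lemma 2:* For $x,y\in\mathcal X$ and $\lambda\ge0$,

$$\sup_{\xi\in\Xi}\big\{g(x,y,\xi)-\lambda\|\xi-\hat\xi_i\|\big\}=\max_{\beta\text{ feasible for }(i,y)}\big\{\gamma(x,v_{i\beta}(y))-\lambda s_{i\beta}(y)\big\}.\tag{5}$$

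The function $\gamma(x,v_{i\beta}(y))$ is jointly affine in $(x,y)$. If $E=0$, then $s_{i\beta}$ is constant.

*Proof:* The left side is the supremum of $\gamma-\lambda s\le\Gamma$ over $P_i(y)$. This polyhedron is a product of two pointed polyhedra. The blocks are $\nu$ and $(\xi,s,z)$ if $A=0$, and $(\xi,s,\nu)$ and $z$ if $E=0$. The objective is affine in each block. Optimizing the blocks in turn replaces any point by a vertex that is at least as good, which proves (5).

Since $M$ is block diagonal, so is $M_\beta$. The constraints of the block containing $\nu$ do not involve $y$. That block of $v_{i\beta}(y)$ is therefore constant, and the other is affine in $y$. The remaining claims follow. ■

A *plan* $\sigma=(\beta_1,\dots,\beta_N)$ assigns a basis to each sample. Let $Y_\sigma$ be the polytope of those $y\in\mathcal X$ for which every $\beta_i$ is feasible for $(i,y)$. Define the affine functions

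$$G_\sigma(x,y):=\frac1N\sum_i\gamma(x,v_{i\beta_i}(y)),\qquad T_\sigma(y):=\frac1N\sum_i s_{i\beta_i}(y)-\varepsilon .$$

Lemmas 1 and 2 give

$$\Phi(x,y)=\min_{\lambda\ge0}\ \max_{\sigma:\,y\in Y_\sigma}\big\{G_\sigma(x,y)-\lambda T_\sigma(y)\big\}.\tag{6}$$

For plans $\sigma$ and $\tau$, let

$$Y_\sigma^-:=\{y\in Y_\sigma:T_\sigma(y)\le0\},\qquad Y_{\sigma\tau}:=\{y\in Y_\sigma^-\cap Y_\tau:T_\tau(y)\ge0\}.$$

For $y^0\in Y_\sigma^-$, the *linear cut* $(\sigma,y^0)$ is the inequality $\eta\ge G_\sigma(x,y^0)$. For $y^0,y^1\in Y_{\sigma\tau}$ and $j,k\in\{0,1\}$, define the affine functions of $(x,\eta)$

$$q_{jk}:=T_\tau(y^j)\big(\eta-G_\sigma(x,y^k)\big)-T_\sigma(y^j)\big(\eta-G_\tau(x,y^k)\big).$$

The *conic cut* $(\sigma,\tau,y^0,y^1)$ consists of the linear cuts $(\sigma,y^0)$ and $(\sigma,y^1)$, the linear cut $(\tau,y^j)$ for each $j$ with $T_\tau(y^j)=0$, and the condition

$$\exists w\in\mathbb R:\quad q_{00}\ge0,\quad q_{11}\ge0,\quad w^2\le q_{00}q_{11},\quad q_{01}+q_{10}\ge2w.\tag{7}$$

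It uses one three-dimensional rotated second-order cone.

*Lemma 3:* (i) Every point of $\operatorname{epi}R$ satisfies every cut. (ii) Suppose that $(x,\eta)$ satisfies the conic cut $(\sigma,\tau,y^0,y^1)$. Then

$$\eta\ge(1-\theta)G_\sigma(x,y)+\theta G_\tau(x,y)$$

for all $y\in[y^0,y^1]$ and $\theta\in[0,1]$ with $(1-\theta)T_\sigma(y)+\theta T_\tau(y)\le0$.

*Proof:* At $y=(1-t)y^0+ty^1$, we have

$$Q(t):=T_\tau(\eta-G_\sigma)-T_\sigma(\eta-G_\tau)=q_{00}(1-t)^2+(q_{01}+q_{10})t(1-t)+q_{11}t^2 .$$

This quadratic is non-negative on $[0,1]$ exactly when $q_{00},q_{11}\ge0$ and $q_{01}+q_{10}\ge-2\sqrt{q_{00}q_{11}}$. That is condition (7).

(i) The linear cuts follow directly from (6). For $y\in[y^0,y^1]$, a minimizer $\lambda$ in (6) satisfies $\eta-G_\sigma\ge-\lambda T_\sigma$ and $\eta-G_\tau\ge-\lambda T_\tau$. Multiplying these by $T_\tau\ge0$ and $-T_\sigma\ge0$ and adding gives $Q(t)\ge0$.

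(ii) The linear cuts give $\eta\ge G_\sigma$ on the segment, which settles the case $\theta=0$. If $T_\sigma(y)<0$, then $Q\ge0$ yields

$$(1-\theta)(\eta-G_\sigma)+\theta(\eta-G_\tau)\ge(\eta-G_\sigma)\frac{(1-\theta)T_\sigma+\theta T_\tau}{T_\sigma}\ge0 .$$

If $T_\sigma(y)=0$ and $\theta>0$, then $T_\tau(y)=0$. As $T_\tau$ is affine and non-negative on the segment, $y$ is a convex combination of endpoints at which $T_\tau$ vanishes. Their linear cuts give $\eta\ge G_\tau(x,y)$. ■

There are exponentially many plans, but few are needed. Fix $\omega=(x,y,\lambda)\in\mathcal X^2\times\mathbb R_+$. Among the maximizers in (5), let $\beta_i^-$ have the smallest value of $s_{i\beta}(y)$, and let $\beta_i^+$ have the largest. Remaining ties are broken by a fixed ordering of the bases. Set

$$\sigma^j(\omega):=(\beta_1^+,\dots,\beta_j^+,\beta_{j+1}^-,\dots,\beta_N^-),\qquad j=0,\dots,N.$$

Let $\mathcal C$ be the collection, over all $\omega$, of the following cuts:

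- the linear cuts $(\sigma^0,y^0)$, where $y^0$ is a vertex of $Y^-_{\sigma^0}$;
- the conic cuts $(\sigma^{j-1},\sigma^j,y^0,y^1)$, where $1\le j\le N$ and $y^0,y^1$ are vertices, possibly equal, of $Y_{\sigma^{j-1}\sigma^j}$.

*Lemma 4:* For any $x,y\in\mathcal X$, some cut in $\mathcal C$ is violated by $(x,\eta)$ whenever $\eta<\Phi(x,y)$.

*Proof:* Let $\lambda$ attain the minimum in (6), and put $\sigma^j=\sigma^j(x,y,\lambda)$. All these plans attain the inner maximum. Among the plans that do so, $\sigma^0$ minimizes $T_\sigma(y)$ and $\sigma^N$ maximizes it. The right and left derivatives of the inner maximum at $\lambda$ are therefore $-T_{\sigma^0}(y)$ and $-T_{\sigma^N}(y)$. Optimality gives $T_{\sigma^0}(y)\le0$, and also $T_{\sigma^N}(y)\ge0$ if $\lambda>0$.

If $\lambda=0$, then $\Phi(x,y)=G_{\sigma^0}(x,y)$ and $y\in Y^-_{\sigma^0}$. Take the linear cut at a vertex of $Y^-_{\sigma^0}$ that maximizes $G_{\sigma^0}(x,\cdot)$.

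If $\lambda>0$, some consecutive plans $\sigma=\sigma^{j-1}$ and $\tau=\sigma^j$ satisfy $T_\sigma(y)\le0\le T_\tau(y)$. Choose $\theta\in[0,1]$ with $(1-\theta)T_\sigma(y)+\theta T_\tau(y)=0$. Both plans attain the maximum in (6), so

$$(1-\theta)G_\sigma(x,y)+\theta G_\tau(x,y)=\Phi(x,y).$$

Keeping $\theta$ fixed, consider the LP

$$\max_{y'\in Y_{\sigma\tau}}\big\{(1-\theta)G_\sigma(x,y')+\theta G_\tau(x,y'):(1-\theta)T_\sigma(y')+\theta T_\tau(y')\le0\big\}.$$

Its value is at least $\Phi(x,y)$. Only one inequality has been added to $Y_{\sigma\tau}$, so an optimal vertex lies on a face $[y^0,y^1]$ of $Y_{\sigma\tau}$ of dimension at most one. By Lemma 3(ii), the cut $(\sigma,\tau,y^0,y^1)$ forces $\eta\ge\Phi(x,y)$. ■

We can now prove the main result.

*Theorem 1:* Under Assumptions 1–3,

$$\operatorname{epi}R=\{(x,\eta)\in\mathcal X\times\mathbb R:(x,\eta)\text{ satisfies all cuts in }\mathcal C\},$$

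and $|\mathcal C|=O(N^{2n+2})$, uniformly in the samples and in $\varepsilon$. Thus (1) is a finite SOC program, and it is an LP if $E=0$. For given fixed data, $\mathcal C$ can be listed in $N^{O(n)}$ arithmetic operations.

*Proof:* The identity follows from Lemmas 3(i) and 4. If $E=0$, every $T_\sigma$ is constant. Then $q_{01}+q_{10}=q_{00}+q_{11}$, and (7) reduces to $q_{00},q_{11}\ge0$.

To count the cuts, observe that $(\beta_i^-,\beta_i^+)_{i\le N}$ is determined by the signs of three families of polynomials in $\omega$:

- the slacks of $Mv_{i\beta}(y)\le h(y,\hat\xi_i)$;
- the differences $s_{i\beta}(y)-s_{i\beta'}(y)$;
- the differences between the objective values of $\beta$ and $\beta'$ in (5).

Together with the constraints of $\mathcal X^2\times\mathbb R_+$, these are $O(N)$ polynomials of degree at most two in $2n+1$ variables. For fixed $k$ and bounded degree, $r$ polynomials in $k$ variables realize $O(r^k)$ sign vectors, which can be listed in $O(r^{k+1})$ operations [14, Chs. 7 and 13]. Hence only $O(N^{2n+2})$ pairs $(\sigma^{j-1},\sigma^j)$ occur.

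In each inequality of $Mv_{i\beta}(y)\le h(y,\hat\xi_i)$, the sample affects only the constant term. The inequalities defining $Y_\sigma\cap Y_\tau$ thus have $O(1)$ distinct normal vectors, and only the tightest inequality for each normal is needed. Consequently, $Y_\sigma^-$ and $Y_{\sigma\tau}$ are defined by $O(1)$ inequalities and have $O(1)$ vertices. Both bounds follow. ■

The finite method of [4] is confined to order one and the 1- or $\infty$-norm. The next result gives a finite exact reformulation much more generally, for example for the Euclidean 2-Wasserstein ball.

We use three facts from [12, Th. 0.1, Prop. 1.6, Cor. 1.9]. Every closed convex semialgebraic subset of $\mathbb R^2$ is SOC representable. The conic hull of an SOC representable set is SOC representable. So is the epigraph of its support function.

*Theorem 2:* Suppose that Assumptions 1 and 2 hold, that $p$ is rational, and that the epigraph of $\|\cdot\|$ is SOC representable. Then $\operatorname{epi}R$ is SOC representable.

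*Proof:* First let $A=0$. Then $f(x,\xi)$ is the maximum of $\nu^\top(Cx+E\xi+b)$ over the vertices of $\{\nu\ge0:B^\top\nu\le a\}$. Fix two $N$-tuples $\nu_{1:N},\nu'_{1:N}$ of vertices, with averages $\bar\nu,\bar\nu'$. For $\theta\in[0,1]$, let $V(\theta)$ be the supremum of

$$\frac1N\sum_i\Big[(1-\theta)\big(\nu_i^\top(E\xi_i+b)-f(y,\xi_i)\big)+\theta\big(\nu_i'^\top(E\xi'_i+b)-f(y,\xi'_i)\big)\Big]$$

over $y\in\mathcal X$ and over all $\xi_{1:N},\xi'_{1:N}$ feasible in (4). This function does not depend on $x$. It is finite and bounded above, and it is semialgebraic by the Tarski–Seidenberg theorem.

Therefore $\psi(t):=\sup_{\theta\in[0,1]}\{\theta t+V(\theta)\}$ is a finite convex semialgebraic function of one variable, and its epigraph is SOC representable. By (4), $R(x)$ is the maximum of

$$\bar\nu^\top Cx+\psi\big((\bar\nu'-\bar\nu)^\top Cx\big)$$

over the finitely many pairs of tuples, each with its own $\psi$. This proves the claim for $A=0$.

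Now let $E=0$. We use a basis decomposition argument of the kind found in [15]. For $y\in\mathcal X$, let $Y(y)\subseteq\mathcal X$ be the polytope on which all simplex bases of (2) that are feasible at $y$ remain feasible. It does not depend on $\xi$, and only finitely many such polytopes occur.

Reduced costs do not depend on $y$, so every $f(\cdot,\xi)$ is affine on $Y(y)$. The same then holds for $\mathbb E_{\mathbb P}f(\cdot,\xi)$. Hence $R=\max_{y\in Y_0}\Phi(\cdot,y)$, where $Y_0$ is the finite set of vertices of these polytopes.

Fix $y\in Y_0$. The set

$$K_i:=\{(\xi,s,\nu):\xi\in\Xi,\ s\ge\|\xi-\hat\xi_i\|^p,\ \nu\ge0,\ B^\top\nu\le A\xi+a\}$$

is SOC representable because $p$ is rational [16]. Denote its support function by $S_i$. Then (3) reads

$$\Phi(x,y)=\min_{\lambda\ge0}\Big\{\varepsilon^p\lambda+\frac1N\sum_i\max_z\big[S_i(-A^\top z,-\lambda,Cx+b)-a^\top z\big]\Big\},$$

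where $z$ ranges over the vertices of $\{z\ge0:Bz\ge Cy+b\}$. The minimum is attained, so the epigraph of $\Phi(\cdot,y)$ is a projection of an SOC representable set. ■

## III. Limits of the Reformulation

We first show that Assumption 2 cannot be dropped from either theorem.

We use the following case of [13, Th. 2], which builds on [17]. Let $\mathcal K$ be a closed convex cone of quadratic polynomials that are non-negative on $[0,1]^2$. Suppose that there are arbitrarily large finite sets $S\subset[0,1]^2$ such that every two-point subset of $S$ is the zero set in $S$ of some member of $\mathcal K$. Then $\mathcal K$ is not SOC representable.

*Proposition 1:* There is an instance satisfying Assumptions 1 and 3, with $N=1$, for which $\operatorname{epi}R$ is not SOC representable.

*Proof:* Let $\Xi$ consist of the vectors $(\xi_0,\dots,\xi_5)\ge0$ such that

$$\xi_0,\xi_1,\xi_2\le1,\qquad \xi_0+\xi_j-1\le\xi_{j+2}\le\min\{\xi_0,\xi_j\}\ \ (j=1,2),\qquad \mathbf 1^\top\xi\le5+\xi_0-\xi_1 .$$

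These constraints imply $|\xi_{j+2}-\xi_0\xi_j|\le\xi_0(1-\xi_0)$ for $j=1,2$. Take the 1-norm, $\hat\xi_1=0$ and $\varepsilon=5$. A distribution on $\Xi$ with mean $\mu$ then belongs to $\mathcal P$ exactly when $\mathbf 1^\top\mu\le5$. Put

$$\ell(\xi):=(5+\xi_0-\xi_1-\mathbf 1^\top\xi)+(5-\mathbf 1^\top\xi)\le10 .$$

On $\mathcal P$, the two summands have non-negative means whose difference is $\mu_0-\mu_1$. Thus $\mathbb E\ell\ge|\mu_0-\mu_1|$.

Let $\mathcal X$ consist of the points $(\kappa,u,v)\in[0,1]\times\mathbb R^4\times[0,1]^2$ with $\|u\|_\infty\le1-\kappa$. Write $[t]_\kappa:=(t-1+\kappa)_+$, and define

$$\begin{aligned}f:={}&u_1\xi_0+u_2\xi_2+u_3\xi_3+u_4\xi_4+\xi_2[\xi_2]_\kappa+2(1-\xi_0)[\xi_0]_\kappa\\&+2\sum_{j=1}^2\big[|\xi_j-v_j|\big]_\kappa+\kappa\big(2\ell(\xi)-31\big).\end{aligned}$$

Each term is either a coordinate of $x$ times an affine function of $\xi$, or a maximum of affine functions times an affine function of $\xi$ that is non-negative on $\Xi$. Hence $f$ has the form (2).

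Replacing $(\kappa,u,v)$ by $(1,0,v)$ increases $f$ by at most $(1-\kappa)(4+1+2+4+20-31)=0$. It therefore suffices to consider benchmarks $(1,0,v)$, and

$$R(0,u,0)=31+\sup_{v,\,\mathbb P}\big\{u_1\mu_0+u_2\mu_2+u_3\mu_3+u_4\mu_4-\mathbb E\xi_2^2-2\pi\big\},$$

where $\pi:=\mathbb E\big[\xi_0(1-\xi_0)+|\xi_1-v_1|+|\xi_2-v_2|+\ell(\xi)\big]$.

For $j=1,2$, we have $|\mathbb E[\xi_0\xi_j]-\mu_0\mu_j|=|\mathbb E[(\xi_0-\mu_0)(\xi_j-v_j)]|\le\mathbb E|\xi_j-v_j|$. It follows that $|\mu_3-\mu_0^2|\le\pi$ and $|\mu_4-\mu_0\mu_2|\le\pi$. Together with $\mathbb E\xi_2^2\ge\mu_2^2$, this proves "$\le$" in

$$R(0,u,0)=31+\max_{(\theta,t)\in[0,1]^2}\{u_1\theta+u_2t+u_3\theta^2+u_4\theta t-t^2\}.\tag{8}$$

For the reverse inequality, let $\xi_0$ be Bernoulli with mean $\theta$. Set $v=(\xi_1,\xi_2)=(\theta,t)$ and $\xi_{j+2}=\xi_0\xi_j$, and take $\xi_5$ as large as possible. This distribution belongs to $\mathcal P$ and has $\pi=0$.

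Suppose that $\operatorname{epi}R$ were SOC representable. Consider the polynomials

$$\eta-u_1\theta-u_2t-u_3\theta^2-u_4\theta t+t^2,\qquad \eta\le1,\quad\|u\|_\infty\le1,$$

that are non-negative on $[0,1]^2$. By (8), they would form an SOC representable set. This set is compact and excludes zero, so its conic hull $\mathcal K$ would be closed and SOC representable.

However, $\mathcal K$ contains $(t-\alpha\theta-\alpha')^2$ whenever $|\alpha|,|\alpha'|\le1/2$. The line through any two points of the arc $\{(\theta,\theta^2/4):0\le\theta\le1\}$ has such coefficients and meets the arc nowhere else. This contradicts [13, Th. 2]. ■

By Theorem 1, the inequality $R(x)\le\eta$ can be decided in $N^{O(n)}$ operations. The order of this exponent is optimal under the ETH.

*Proposition 2:* Consider rational instances satisfying Assumptions 1–3 with $A=0$. Unless the ETH fails, no algorithm decides $R(x)\le\eta$ in time $F\cdot I^{o(n)}$, where $I$ is the input length and $F$ is a computable function of the fixed data.

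*Proof:* Consider a $k$-partite graph with vertex set $U$. Under the ETH, the existence of a $k$-clique cannot be decided in time $F(k)|U|^{o(k)}$ for any computable $F$ [18, Ch. 14]. We encode this problem with $n=k+1$ and with fixed data that depend only on $k$.

Let $x=(\kappa,v)\in[0,1]^{1+k}$ and $\xi=(\zeta,\zeta',l,u,\delta)\in[0,1]^{4k+1}$. Use the 1-norm and $\varepsilon=k$. With $L:=6k+1$, define

$$d(v,\xi):=\max_{j\le k}\max\{0,\,l_j-v_j,\,v_j-u_j\},\qquad D:=\|\zeta-v\|_1+\|\zeta'+v-\mathbf 1\|_1,$$

$$f:=\max\big\{\max\{d(\zeta,\xi),\delta\}-(L+1)\kappa,\ \ d(v,\xi)+3D-L\big\}.$$

This function is jointly convex and piecewise affine, so it has the form (2) with $A=0$. It is non-increasing in $\kappa$. The first branch attains the maximum at $\kappa=0$, and the second attains it at $\kappa=1$. Hence

$$R(0)=L+\sup_{v,\,\mathbb P}\mathbb E\big[\max\{d(\zeta,\xi),\delta\}-d(v,\xi)-3D\big].\tag{9}$$

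Let $\hat\delta=1/(2|U|)$, and label the vertices by distinct multiples of $2\hat\delta$ in $[0,1]$. Create one sample for each edge, with $\zeta=\zeta'=0$ and $\delta=\hat\delta$. If the edge has an endpoint in class $j$, set both $l_j$ and $u_j$ to its label. Otherwise set $(l_j,u_j)=(0,1)$.

In a feasible coupling, let $e$ be the distance traveled by $(l,u,\delta)$. The pair $(\zeta,\zeta')$ travels at least $k-D$, so $\mathbb Ee\le\mathbb ED$. For mass originating at $\hat\xi_i$, the integrand in (9) is at most $(\hat\delta-d(v,\hat\xi_i))_++D+2e-3D$. This proves "$\le$" in

$$R(0)=L+\max_v\frac1N\sum_i\big(\hat\delta-d(v,\hat\xi_i)\big)_+ .$$

Moving only $(\zeta,\zeta')$, to $(v,\mathbf 1-v)$, gives equality.

A summand is positive only if both endpoint labels are at distance less than $\hat\delta$ from the corresponding coordinates of $v$. Each coordinate is that close to at most one label. The largest possible sum is therefore $\hat\delta$ times the largest number of edges induced by one vertex from each class. Thus a $k$-clique exists exactly when $R(0)>L+\hat\delta\big(\binom k2-1\big)/N$. ■

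## IV. Solution Method

Throughout this section, Assumptions 1–3 hold. As in [4], LPs and MILPs are assumed to be solved exactly. We assume the same for SOC programs.

### A. General Idea: Conic Cuts

It is not necessary to list $\mathcal C$ in advance. Fix a tolerance $\rho\ge0$, start with no cuts, and repeat the following steps.

1. *Master problem:* Minimize $\eta$ subject to $x\in\mathcal X$, $\eta\ge0$ and the current cuts.
2. *Subproblem:* Find $y\in\mathcal X$ with $\Phi(x,y)\ge R(x)-\rho$.
3. If $\Phi(x,y)\le\eta$, return $(x,\eta)$. Otherwise, add the cut constructed in Lemma 4.

By (6), $\Phi(x,\cdot)$ is upper semicontinuous, so Step 2 has a solution even for $\rho=0$. Step 3 requires a comparison of the bases for each sample separately, a univariate convex minimization, and an LP in $n$ variables.

*Theorem 3:* Under Assumptions 1–3, the method stops within $|\mathcal C|+1=O(N^{2n+2})$ iterations for every $\rho\ge0$. Its output satisfies

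$$\eta\le R^\star\le R(x)\le\eta+\rho .$$

If the master solution depends only on the current set of cuts, then there is an instance-dependent $\rho_0>0$ such that the output is exactly optimal whenever $\rho<\rho_0$.

*Proof:* By Lemma 3(i) and $R\ge0$, the master problem is a relaxation of (1). Hence $\eta\le R^\star$. Each added cut belongs to $\mathcal C$ and is violated by the current solution, so no cut is added twice. At termination, $R(x)\le\Phi(x,y)+\rho\le\eta+\rho$.

For the last claim, the subsets of $\mathcal C$ give finitely many master solutions. Let $\rho_0$ be the smallest positive value of $R(x)-\eta$ among them, or $1$ if there is none. ■

Whenever $\mathcal P$ contains the data-generating distribution, the true regret of the output is at most $\eta+\rho$. The finite-sample guarantee of [4, Prop. 3] therefore carries over under the same hypotheses. For $\rho=0$, its certificate becomes $R^\star$, which never exceeds the value of the surrogate.

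### B. The Subproblem as an MILP

We encode optimality conditions of LPs by the big-M method, as in [4] and [9].

*Proposition 3:* Step 2 can be carried out by one MILP, for $\rho=0$ if $E=0$, and for any $\rho>0$ if $A=0$. Its numbers of variables and constraints are linear in $N$ and polynomial in the size of the inequality description of the fixed data. If $A=0$, it has $O(1+\log(1+\Gamma/\rho))$ further variables and constraints.

*Proof:* The variables include $y\in\mathcal X$ and $v_i,v_i'\in P_i(y)$ for $i\le N$. Write $G=\frac1N\sum_i\gamma(x,v_i)$ and $T=\frac1N\sum_is_i-\varepsilon$, and define $G',T'$ likewise.

Let $E=0$, and add a variable $\lambda\ge0$. Require $(\xi_i,s_i,\nu_i)$ to maximize $\gamma-\lambda s$ for the given $z_i$ and $\lambda$, and do the same for $v'_i$. This is an LP with constant constraints and with objective coefficients affine in $(z_i,\lambda)$. Its optimality conditions are linear apart from complementarity, and its value is linear in $z_i$ and the multipliers. Hence $J:=G-\lambda T$ and $J':=G'-\lambda T'$ have linear expressions.

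Maximize $\min\{J,J'\}$ subject to $T\le0$ and the disjunction "$\lambda=0$ or $T'\ge0$". At a feasible point, $G-\lambda'T\ge J$ for $\lambda'\ge\lambda$, and $G'-\lambda'T'\ge J'$ for $0\le\lambda'<\lambda$. By (3), $\Phi(x,y)\ge\min\{J,J'\}$. For every $y$, the multiplier and the plans $\sigma^0,\sigma^N$ in the proof of Lemma 4 give equality. The MILP is therefore exact.

Now let $A=0$. Add a vector $\bar z_i$ that is feasible in (2) at $(x,\xi_i)$ and complementary to $\nu_i$. Then $\gamma(x,v_i)=a^\top(\bar z_i-z_i)$ is linear. Treat $v_i'$ in the same way. Maximize $(1-\theta)G+\theta G'$ subject to $(1-\theta)T+\theta T'\le0$, where $\theta=\sum_{l=1}^k2^{-l}\theta_l$ with binary $\theta_l$. By (4), the value of a feasible point is at most $\Phi(x,y)$.

Conversely, take a maximizer $y$ of $\Phi(x,\cdot)$ and the triple $(\sigma,\tau,\theta)$ from the proof of Lemma 4. If $\lambda=0$, use $\sigma=\tau=\sigma^0$ and $\theta=0$. The bases in these plans are maximizers in (5). Their vectors $\nu$ are thus dual optimal, and $|G|,|G'|\le\Gamma$. Since $T\le T'$, rounding $\theta$ down to the grid preserves feasibility and loses at most $2\Gamma2^{-k}$. Choose $k$ so that this is at most $\rho$.

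In both cases, the solutions just exhibited can be chosen as basic solutions of linear systems with fixed matrices and bounded right-hand sides. Here we use that $\mathcal X$ is compact and that every minimizer in (3) satisfies $\lambda\le2\Gamma/\varepsilon$. All variables may therefore be bounded in advance. Big-M constraints then express the complementarity conditions, the disjunction and the products with $\theta_l$ exactly. ■

For objective uncertainty, the exact model is thus solved with LP master problems and MILP subproblems, as the surrogate is in [4]. For right-hand side uncertainty, zero tolerance can be obtained by replacing Steps 2 and 3 with a search of $\mathcal C$ for a violated cut.

## V. Analytical Examples

Both examples have $N=p=1$ and use the absolute value as the norm.

*Example 1 (the surrogate can lose an unbounded factor):* Let $f(x,\xi)=x\xi$, $\mathcal X=[0,1]$, $\Xi=[-1,1]$, $\hat\xi_1=1$ and $\varepsilon=1+\delta$, where $0<\delta<1$. The means of the distributions in $\mathcal P$ fill $[-\delta,1]$. Hence

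$$R(x)=\max\{x,\delta(1-x)\},\qquad R^\star=\frac{\delta}{1+\delta}.$$

The surrogate objective of [4] is

$$\min_{\lambda\ge0}\big\{\varepsilon\lambda+\max\{x,\,1-x-2\lambda\}\big\}=x+\varepsilon\big(\tfrac12-x\big)_+ .$$

Its unique minimizer is $x=1/2$, whose worst-case regret is $1/2$. The ratio of this regret to $R^\star$ tends to infinity as $\delta\to0$.

*Example 2 (cones are needed):* Take the newsvendor cost used in [4], $f(x,\xi)=x-5\min\{x,\xi\}$ on $[0,100]^2$, with $\hat\xi_1=0$ and $\varepsilon=1$. For $y\le x$, we have $g\le x$. For $y>x$, we have $\min\{y,\xi\}-\min\{x,\xi\}\le\xi(1-x/y)$. Since $\mathbb E\xi\le1$ on $\mathcal P$,

$$\Phi(x,y)\le x-y+5(1-x/y).$$

If $y\ge1$, moving mass $1/y$ to $y$ gives equality. Optimizing at $y=\sqrt{5x}$ yields

$$R(x)=(\sqrt5-\sqrt x)^2\qquad\text{for }\tfrac15\le x\le\tfrac54 .$$

This function is strictly convex, so $\operatorname{epi}R$ is not a projection of a polyhedron.

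One conic cut captures the whole curved piece. Leaving the sample in place gives $(G_\sigma,T_\sigma)=(x-y,-1)$, and moving it to $y$ gives $(G_\tau,T_\tau)=(4y-4x,\,y-1)$. Condition (7) then states that

$$y^2+(\eta-x-5)y+5x\ge0\qquad\text{for all }y\in[1,100].$$

At $y=5/2$, this gives $\eta\ge5/2-x$. Together with the linear cut $\eta\ge x$, it certifies the optimum $x=R^\star=5/4$.

## VI. Concluding Remarks

For the two-stage LPs considered by Cho and Yang, the worst-case *ex-ante* regret can be minimized without a surrogate. For given fixed data, both the size of the exact conic program and the number of cutting iterations are polynomial in the sample size. These are worst-case bounds with large constants, and we have not tested the method numerically. For general orders and norms, Theorem 2 establishes representability but gives no size bound. When the objective and the right-hand side are both uncertain, Proposition 1 rules out a general SOC representation. Whether a semidefinite representation always exists in that case is left open.
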